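# The Price of Echoes: Error Lower Bounds for Personalized Private Aggregation with Single-Message Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized private federated learning, every user picks a local budget, and a shuffler turns these budgets into one strong central guarantee. The APES framework of Liu et al. (2023) bounds that guarantee but leaves open how much accuracy can accompany it.

We settle this for one coordinate of one round. There are $n$ users with arbitrary inputs in $[-1,1]$, each sending one message under a local budget of at most 1. The central parameters satisfy $n^{-3/4}\le\epsilon^c\le1/2$ and $\exp(-n^{1/20})\le\delta\le(\epsilon^c)^3$. The analyzer is arbitrary. The randomizers are *regular*: they form at most $n^{1/20}$ groups, each of neighbor divergence at most $\frac1{20}\ln n$.

For every budget vector, the optimal mean squared error equals the value of an explicit facility location problem, up to absolute constants. With equal budgets, the noise for central privacy is paid once. With personalized budgets it must be paid at many scales. The overhead is $\Theta(\log n/\log\log n)$ in the worst case, and can be $\Theta(\log^*n)$ for evenly spaced budgets. We also prove an error floor for every calibration of the Clip-Laplace reports of APES.

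## 1 Introduction

Federated learning repeatedly adds up gradients held by users whose privacy demands differ. Personalized local differential privacy (PLDP) respects each demand, but its central guarantee is only that of the least private user. APES (Liu et al. 2023) adds a shuffler, so that each user hides among "echoes" of her report produced by the others. For budgets of at most 1, its stated central budget is $\epsilon^c=O(\sqrt{\log(1/\delta)/n})$. This raises a question: can a better randomizer or a better calibration deliver that guarantee with the accuracy of plain PLDP?

Later work on personalized shuffling concentrates on the privacy bound (Chen, Cao, and Ge 2024; Liu et al. 2024) or uses several messages per user (Wang et al. 2024). Optimal single-message accuracy has been studied when all users share one randomizer (Balle et al. 2019; Ghazi et al. 2020b; Takagi and Liew 2026). Heterogeneous budgets have been studied without a shuffler, locally for i.i.d. data (Aliakbarpour et al. 2025) and centrally (Chaudhuri and Courtade 2025; Cyffers and Ziani 2026). We know of no earlier accuracy lower bound that combines personalized local budgets with shuffling. Like Chaudhuri and Courtade, we let data and budgets be arbitrarily correlated.

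| Method | Central budget | Mean squared error of the sum |
|---|---|---|
| PLDP with Laplace noise | $1$ | $O(n)$ |
| APES with any calibration | $O(\sqrt{\log(1/\delta)/n})$ | $\Omega(n^2/\log^2n)$ |
| Best regular protocol | $\Theta(\sqrt{\log(1/\delta)/n})$ | $\Theta(n\log n/\log\log n)$ |

*Table 1: Comparison on the budget vector of Corollary 1, with $\delta=n^{-3}$.*

For regular protocols the answer is no (Table 1). Informally, a user with budget $\epsilon$ can influence the estimate enough only through messages of weight about $1/\epsilon$ or more. Hiding such messages takes echoes of similar weight. Whatever that weight is, the echoes add variance of order $\log(1/\delta)/(\epsilon^c)^2$. Users can share echoes by agreeing on a common weight $T$, but each of them then pays variance $T/\epsilon$.

The difficulty is that a nonlinear analyzer assigns no weights to messages, and may treat different users' messages differently. We recover one weight function for all users from the symmetry of the analyzer. We then cut its range into disjoint windows and turn each window into a separate privacy attack.

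The paper makes three contributions, all in the scalar single-message setting of Section 2.

(i) For every budget vector, we prove a lower bound for regular protocols and give a regular protocol that matches it (Theorems 3 and 1).

(ii) We determine the worst-case overhead of personalization for these protocols, and show that it is unbounded even for evenly spaced budgets (Corollaries 1 and 2).

(iii) Liu et al. propose more elaborate calibration as a route to non-IID data. We show that on worst-case data no calibration removes the bias of their reports (Theorem 2).

## 2 Preliminaries

### Central and Local Differential Privacy

**Definition 1 (Differential Privacy).** An algorithm $P$ is $(\epsilon,\delta)$-DP if $\Pr[P(x)\in E]\le e^\epsilon\Pr[P(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one entry.

**Definition 2 (Local Differential Privacy).** A randomizer $M$ is $\epsilon$-LDP if $M(x)\le e^\epsilon M(x')$ as measures, for all inputs $x,x'$.

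### Shuffle-based Aggregation

User $i$ holds $x_i\in[-1,1]$ and has a budget $\epsilon_i\in(0,1]$. Using her own independent coins, she sends one message $Y_i\sim M_i(x_i)$, where $M_i$ is $\epsilon_i$-LDP with values in a measurable space $\mathcal Z$. The multiset of messages must be $(\epsilon^c,\delta)$-DP. The analyzer computes an estimate $F$ from this multiset, and the *risk* is
$$R=\sup_x\ \mathbb E\Big(F-\sum_ix_i\Big)^2 .$$
The randomizers and the analyzer may depend on the whole budget vector. This covers the shuffled list of budgets that APES gives to its analyzer.

The *neighbor divergence* of two output distributions is the logarithm of their largest probability ratio (Liu et al. 2023).

**Definition 3 (Regular Protocol).** Let $\kappa=n^{1/20}$. A protocol is regular if its users can be divided into $K\le n^{1/20}$ groups such that $M_i(x)\le\kappa M_k(x')$ for all inputs $x,x'$ and all users $i,k$ of the same group.

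Nothing is required across groups. For large $n$, any protocol with at most $n^{1/20}$ distinct randomizers is regular. So is any protocol with constant neighbor divergence, even if all budgets differ. APES is an example, since its output densities lie between $1/(2e)$ and $e/2$.

We write
$$T_i=1/\epsilon_i,\qquad q=\ln(1/\delta),\qquad \sigma=\sqrt q/\epsilon^c .$$
Except in Theorem 2, we assume that $n$ exceeds an absolute constant and that
$$n^{-3/4}\le\epsilon^c\le\tfrac12,\qquad \exp(-n^{1/20})\le\delta\le(\epsilon^c)^3. \tag{1}$$
In particular, $2\le q\le n^{1/20}$ and $\sigma\le n^{31/40}$. All implied constants are absolute.

### Analysis Tools

We use the Hoeffding decomposition (Efron and Stein 1981). Let $F$ be a bounded function of independent variables $Y_i\sim P_i$. Define its components $F_S$ pointwise by
$$\mathbb E F(y_A,Y_{A^c})=\sum_{S\subseteq A}F_S(y_S)\qquad(A\subseteq[n]).$$
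For $S\ne\emptyset$ they have mean zero, and $\sum_{S\ne\emptyset}\|F_S\|^2=\operatorname{Var}F$, where $\|\cdot\|$ is the $L^2$ norm.

## 3 Proposed Method

### Echo Cost

**Definition 4 (Echo Cost).** A *plan* discards a set $Z$ of users and partitions the others into blocks. For a block $A$, let $T_A=\max_{i\in A}T_i$. The echo cost is
$$\Phi=\min_{\text{plans}}\Big\{|Z|^2+\sum_{\text{blocks }A}\Big(\sigma^2+T_A\sum_{i\in A}T_i\Big)\Big\}.$$

*Discussion.* This is facility location on a line. Opening a scale $T$ costs $\sigma^2$, and a user with $T_i\le T$ connects to it at cost $T_iT$. Discarding everybody shows that $\Phi\le n^2$.

### Layered Echo Protocol

Take an optimal plan and round every $T_i$ up to a power of two. Call a retained user *exposed* if $T_i<1/\epsilon^c$, and split each block into its exposed and unexposed users. These changes multiply the cost by at most four.

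Let $\tau_0$ be the least number of the form $2^k$, $k\in\mathbb Z$, that is at least $40\sigma/\sqrt n$. A user of block $A$ gets the scale $\tau_i=\max(T_A,\tau_0)$. Let $\mathcal T$ be the set of scales of exposed users, and put $p_\tau=200\sigma^2/(n\tau^2)$.

- *Local process.* User $i$ tosses a fair coin.
  - On heads, she sends $\pm6\tau_i$ with probabilities $(T_i\pm x_i/3)/(2\tau_i)$, and otherwise sends 0. A discarded user always sends 0 on heads.
  - On tails, she sends each value $\pm6\tau$, $\tau\in\mathcal T$, with probability $2p_\tau$, and otherwise sends 0.
- *Analyzing process.* The analyzer adds the shuffled messages.

**Theorem 1 (Upper Bound).** *Under (1), Layered Echo is regular, is $\epsilon_i$-LDP for each user $i$, is centrally $(\epsilon^c,\delta)$-DP, and has risk $O(\Phi)$.*

The proof is in Appendix A. Its privacy part is the blanket argument of Balle et al. (2019), applied at each scale; see also Feldman, McMillan, and Talwar (2021).

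## 4 Error Analysis

We first examine APES itself, then state the general bound, and finally prove it in three steps.

### Baseline Results

With clip bound 1, the Clip-Laplace report of user $i$ has density proportional to $e^{-\epsilon_i|z-x_i|/2}$ on $[-1,1]$.

**Theorem 2 (Calibration Floor).** *Let $0<\epsilon_1\le\dots\le\epsilon_n\le1$. Every analyzer of the shuffled Clip-Laplace reports satisfies*
$$\sqrt R\ \ge\ \frac1e\sum_{i\le n/2}\Big(1-\frac{\epsilon_i}{\epsilon_{n+1-i}}\Big).$$

The proof is in Appendix B.

*Discussion.* Take budgets evenly spaced in $[0.05,1]$, the range of the Uniform2 setting of Liu et al. The right side divided by $n$ tends to $0.105\ldots$. The worst-case error in the average gradient therefore stays above a tenth of the clip bound as $n$ grows. Any remedy has to change the reports.

### Main Results

**Theorem 3 (Lower Bound).** *Under (1), for every budget vector in $(0,1]^n$, every regular protocol has risk $\Omega(\Phi)$. Hence the optimal risk $R^*$ of regular protocols is $\Theta(\Phi)$.*

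To interpret this, let
$$\Phi_{\rm loc}=\min_Z\Big\{|Z|^2+\sum_{i\notin Z}T_i^2\Big\}.$$
PLDP with Laplace noise achieves risk $O(\Phi_{\rm loc})$. If all budgets are equal, one block suffices and $R^*=O(\Phi_{\rm loc}+\sigma^2)$. Personalization breaks this relation.

**Corollary 1 (Worst-Case Overhead).** *Assume (1).*

*(i) Every budget vector has $R^*=O\big(\frac{\log n}{\log\log n}(\Phi_{\rm loc}+\sigma^2)\big)$.*

*(ii) Let $L=\lfloor\frac15\log_2n\rfloor$. For $j=1,\dots,L$, give budget $2^{-j}$ to $\lfloor n4^{-j}/L\rfloor$ users, and give budget 1 to the rest. Then $\Phi_{\rm loc}\le2n$. If $\sigma^2=sn/L$ with $2\le s\le L^2$, then $R^*=\Theta(ns/\log s)$.*

*Discussion.* The central budget of APES corresponds to $\sigma^2=\Theta(n)$, that is, $s=\Theta(L)$. The risk is then $\Theta(n\log n/\log\log n)$, so part (i) is tight. Conversely, keeping the risk $O(n)$ of PLDP forces $s=O(1)$. This makes the central budget larger by a factor of order $\sqrt{\log n}$.

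**Corollary 2 (Evenly Spaced Budgets).** *Assume (1). Let $L=\lfloor\frac14\log_2n\rfloor$, let the budgets be evenly spaced in $[2^{-L},1]$, and let $\sigma^2=n2^L$. Then $\Phi_{\rm loc}=O(\sigma^2)$, but $R^*=\Theta(\sigma^2\log^*n)$.*

Here $\log^*$ is the iterated logarithm. Both corollaries are proved in Appendix D.

### Lower Bound Analysis

Fix a regular protocol with risk $R$. Averaging over the analyzer's coins and clipping do not increase $R$. So we take $F$ to be a symmetric function from $\mathcal Z^n$ to $[-n,n]$. Put
$$V=5R,\qquad D_i=\tfrac12\big(M_i(1)-M_i(-1)\big).$$

**Step (i). Choose inputs at which the analyzer responds to most users.** For independent random inputs, let $P_i$ be the law of $Y_i$. Let $\phi_i=F_{\{i\}}$ and $v_i=\int\phi_i^2\,dP_i$. Call user $i$ *heard* if $\int\phi_i\,dD_i\ge1/2$.

**Lemma 1 (Responsive Inputs).** *We have $R\ge3n/4$. Moreover, there is a product distribution on $\{\pm1\}^n$ under which $|D_i|\le\epsilon_iP_i$ for all $i$, $\operatorname{Var}F\le V$, and all but $8\sqrt R$ users are heard.*

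Fix this distribution from now on. Note that $\sum_iv_i\le V$. For a heard user, $1/2\le\epsilon_i\sqrt{v_i}$, and therefore
$$\sum_{i\text{ heard}}T_i^2\le4V. \tag{2}$$

**Step (ii). Find one weight function for all users.** An attacker cannot apply $\phi_i$ to the message of user $i$, because messages are anonymous. The next lemma removes this obstacle. It is the only place where regularity is used.

**Lemma 2 (Gluing).** *There are a measurable $\phi:\mathcal Z\to\mathbb R$ and constants $c_i$ such that, for every $B>0$,*
$$\sum_i\int\min\big(|\phi-\phi_i-c_i|,\,B\big)\,dP_i\le n^{1/5}\big(B+6\sqrt V\big).$$

**Step (iii). Charge $\sigma^2$ to each scale.** Write $\mathcal E(f)=\sum_k\operatorname{Var}_{P_k}f$. Central privacy forces a bounded statistic that responds to one user to be noisy.

**Lemma 3 (Cost of Hiding).** *For every measurable $f:\mathcal Z\to[0,B]$ and every user $i$,*
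$$\int f\,dD_i\le3\epsilon^cB+6\sqrt{\mathcal E(f)}/\sigma .$$

Lemmas 1–3 are proved in Appendix C. Together they show that well-separated scales cannot share their noise.

**Lemma 4 (Direct Sum).** *Let $\theta=10^{-4}$. Let $U_1,\dots,U_m$ be disjoint sets of heard users and let $B_1,\dots,B_m>0$. Suppose that for each $g$:*

*(a) $B_g\sum_{i\in U_g}T_i\ge\sigma^2$;*

*(b) $T_i\ge16\sum_{h<g}B_h$ for all $i\in U_g$;*

*(c) $\epsilon^cB_g\le\theta$ and $n^{1/5}B_g(2B_g+6\sqrt V)\le\theta\sigma^2$.*

*Then $m\sigma^2\le5000\,V$.*

*Proof.* Treat $g=1,\dots,m$ in order. Put
$$V_g=\sum_{i\in U_g}v_i,\qquad r_k=\int\min\big(|\phi-\phi_k-c_k|,\,2B_g\big)\,dP_k .$$
Lemma 2 and (c) give $B_g\sum_{k=1}^nr_k\le\theta\sigma^2$. Average over $U_g$ with weights $T_i$ and use (a). This yields a user $i\in U_g$ with
$$\epsilon_i\Big(\frac{v_i}{4B_g}+r_i\Big)\le\frac{V_g}{4\sigma^2}+\theta. \tag{3}$$

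Define the window $I_g=[c_i-B_g,\,c_i+B_g]$ and its new part $J_g=I_g\setminus\bigcup_{h<g}I_h$. Let $\gamma_g(u)$ be the length of $J_g\cap(-\infty,u]$. This function is 1-Lipschitz with values in $[0,2B_g]$. The attack uses $f_g=\gamma_g\circ\phi$.

We first bound its response to user $i$. Pointwise,
$$|f_g-B_g-\phi_i|\le\min\big(|\phi-\phi_i-c_i|,\,2B_g\big)+2\sum_{h<g}B_h+\frac{\phi_i^2}{4B_g}.$$
The first term pays for replacing $\phi$ by $\phi_i+c_i$. The second pays for replacing $J_g$ by $I_g$. The third pays for clipping $\phi_i$ to $[-B_g,B_g]$, since $|u|-B\le u^2/(4B)$.

The signed measure $D_i$ has total mass zero and $|D_i|\le\epsilon_iP_i$. As user $i$ is heard, (b) and (3) give
$$\int f_g\,dD_i\ge\frac12-\frac18-\frac{V_g}{4\sigma^2}-\theta .$$

Next we bound the noise. Let $E_g=\sum_k\operatorname{Var}_{P_k}\gamma_g(\phi_k+c_k)$. By the triangle inequality in $L^2$,
$$\sqrt{\mathcal E(f_g)}\le\sqrt{E_g}+\Big(2B_g\sum_kr_k\Big)^{1/2}\le\sqrt{E_g}+\sigma\sqrt{2\theta}.$$
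Apply Lemma 3 with $B=2B_g$. Since $7\theta+6\sqrt{2\theta}<1/8$, we obtain
$$\frac14\le\frac{V_g}{4\sigma^2}+\frac{6\sqrt{E_g}}{\sigma}.$$
One of the two terms is at least $1/8$, so $V_g+E_g\ge\sigma^2/48^2$.

Finally we sum over $g$. The sets $U_g$ are disjoint, so $\sum_gV_g\le V$. The sets $J_g$ are disjoint, so $\sum_g(\gamma_g(u)-\gamma_g(u'))^2\le(u-u')^2$. A variance is half the mean squared difference of two independent copies, and hence $\sum_gE_g\le\sum_kv_k\le V$. Thus $m\sigma^2\le2\cdot48^2\,V$. ∎

*Proof of Theorem 3.* We construct a plan of cost $O(R)$. We may assume $R\le n^2$, since $\Phi\le n^2$.

*One block is affordable.* We claim that $\sigma^2\le5000V$. This is clear if $R\ge\sigma^2$. Otherwise at least $n-8\sigma\ge n/2$ users are heard. Apply Lemma 4 with $m=1$, with $U_1$ the set of heard users, and with $B_1=2\sigma^2/n$. Condition (c) holds for large $n$, because
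$$\epsilon^cB_1\le2n^{-1/5},\qquad n^{1/5}B_1(2B_1+6\sqrt V)/\sigma^2=O(n^{-4/5}\sigma)=O(n^{-1/40}).$$

*Levels.* Put each heard user in level $\ell=\lceil\log_2T_i\rceil$. By (2), at most $\Lambda=2\log_2n$ levels occur. Discard the unheard users and all levels with fewer than $\sqrt R/\Lambda$ users. Then $|Z|\le9\sqrt R$.

Using one block per level costs at most $81R+\Lambda\sigma^2+8V$. We may therefore assume $R\le\Lambda\sigma^2$.

*Blocks.* Let $w_\ell$ be the sum of $T_i$ over a remaining level $\ell$. Call the level *heavy* if $2^\ell w_\ell>\sigma^2$, and *light* otherwise. Each heavy level becomes its own block. By (2), these blocks cost at most $16V$ in total.

Scan the light levels upward and cut them greedily into maximal runs with
$$2^{\text{top level of the run}}\sum_{\ell\in\text{run}}w_\ell\le\sigma^2 .$$
Each run becomes a block of cost at most $2\sigma^2$. If there are $r$ runs, then
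$$\Phi\le81R+16V+2r\sigma^2. \tag{4}$$

*Counting runs.* For $s=1,8,15,\dots$ with $s<r$, form a set $U_g$ from run $s$ and the first level $\ell$ of run $s+1$. Put $B_g=2^\ell$. This gives $m\ge(r-1)/7$ disjoint sets. We check the conditions of Lemma 4.

Condition (a) holds because run $s$ is maximal.

For $g\geq2$, every level in $U_g$ is at least six above the level defining $B_{g-1}$. So $T_i>32B_{g-1}\ge16\sum_{h<g}B_h$ on $U_g$, which is (b).

The level defining $B_g$ is light and has at least $\sqrt R/\Lambda$ users, each with $T_i>B_g/2$. Hence $B_g^2\le2\Lambda\sigma^2/\sqrt R$. Using $R\le\Lambda\sigma^2$, we get
$$(\epsilon^cB_g)^2\le\frac{2\Lambda q}{\sqrt R},\qquad\frac{n^{1/5}B_g^2}{\sigma^2}\le\frac{2\Lambda n^{1/5}}{\sqrt R},\qquad\Big(\frac{n^{1/5}B_g\sqrt V}{\sigma^2}\Big)^2\le\frac{10\Lambda^2n^{2/5}}{\sqrt R}.$$
All three tend to zero because $R\ge3n/4$, so (c) holds for large $n$.

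Lemma 4 and the first claim give $r\sigma^2\le(7m+1)\sigma^2=O(V)$. By (4), $\Phi=O(R)$. ∎

## 5 Conclusion

For regular single-message protocols with local budgets of at most 1 and central parameters in the range (1), the echo cost determines the optimal error of personalized shuffled summation. The error floor of APES can be removed by changing its randomizer. Its central budget and the accuracy of PLDP cannot always be had together, and the worst-case gap is $\Theta(\log n/\log\log n)$ in squared error.

Apart from Theorem 2, the results are asymptotic and their constants are not optimized. We do not know whether Theorem 3 holds without regularity. Budgets above 1 and joint encodings of several coordinates are also not covered.

## References

- Aliakbarpour, M.; Fallah, A.; Roy, S.; and Stevens, R. 2025. High-probability bounds for heterogeneous local differential privacy. arXiv:2510.11895.
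- Balle, B.; Bell, J.; Gascón, A.; and Nissim, K. 2019. The privacy blanket of the shuffle model. *CRYPTO*.
- Chaudhuri, S.; and Courtade, T. A. 2025. Private estimation when data and privacy demands are correlated. *FORC*.
- Chen, E; Cao, Y.; and Ge, Y. 2024. A generalized shuffle framework for privacy amplification. *AAAI*.
- Cyffers, E.; and Ziani, J. 2026. Limits of personalizing differential privacy budgets. arXiv:2605.13503.
- Efron, B.; and Stein, C. 1981. The jackknife estimate of variance. *Annals of Statistics* 9.
- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.* 47.
- Feldman, V.; McMillan, A.; and Talwar, K. 2021. Hiding among the clones. *FOCS*.
- Ghazi, B.; Golowich, N.; Kumar, R.; Manurangsi, P.; Pagh, R.; and Velingker, A. 2020a. Pure differentially private summation from anonymous messages. arXiv:2002.01919.
- Ghazi, B.; Kumar, R.; Manurangsi, P.; and Pagh, R. 2020b. Private counting from anonymous messages. *ICML*.
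- Koufogiannis, F.; Han, S.; and Pappas, G. J. 2016. Gradual release of sensitive data under differential privacy. *J. Privacy and Confidentiality* 7.
- Liu, Y.; Zhao, S.; Xiong, L.; Liu, Y.; and Chen, H. 2023. Echo of neighbors: Privacy amplification for personalized private federated learning with shuffle model. *AAAI*. arXiv:2304.05516.
- Liu, Y.; Liu, Y.; Xiong, L.; Gu, Y.; and Chen, H. 2024. Enhanced privacy bound for shuffle model with personalized privacy. arXiv:2407.18157.
- Takagi, S.; and Liew, S. P. 2026. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032.
- Wang, S.; et al. 2024. Segmented private data aggregation in the multi-message shuffle model. arXiv:2407.19639.

## Appendix

### A. Analysis of Layered Echo

**Proof of Theorem 1.** In this proof, $T_i$ denotes the rounded value.

*Validity.* We have $1/32<p_{\tau_0}\le1/8$, so $\sum_{\tau\in\mathcal T}2p_\tau\le1/3$. Through tails, every user therefore sends each $\pm6\tau$ with overall probability $p_\tau$, and sends 0 with overall probability at least $1/6\ge p_\tau$.

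*Local privacy and regularity.* The likelihood ratio of a retained user is at most
$$\frac{T_i+1/3}{T_i-1/3}\le1+\frac1{T_i}\le e^{1/T_i}\le e^{\epsilon_i}.$$
Retained users have $T_i\le2n$, because $\Phi\le n^2$. So there are $O(\log^2n)$ distinct randomizers, and the protocol is regular.

*Risk.* A retained user's message has mean $x_i$, and a discarded user's has mean 0. Summing second moments,
$$R\le|Z|^2+18\sum_{i\notin Z}T_i\tau_i+14400\,|\mathcal T|\,\sigma^2 .$$
For $i\in A$ we have $T_i\tau_i\le T_iT_A+\tau_0^2$, and $n\tau_0^2\le6400\sigma^2$. If any user is retained, then $\Phi\ge\sigma^2$. In all cases $R=O(\Phi)$.

*Central privacy.* Users who are not exposed are already $\epsilon^c$-LDP. Let $i$ be exposed, with scale $\tau$, and put
$$N=(n-1)p_\tau\ge100\sigma^2/\tau^2 .$$
Either $\tau<1/\epsilon^c$, or $\tau=\tau_0$ and $N\ge(n-1)/32$. In both cases $N\ge100q$.

Each other user can be viewed as sending, with probability $3p_\tau$, an echo uniform on $\{6\tau,-6\tau,0\}$. Reveal the coin of user $i$, the set of echoing users, and the messages of the other users who do not echo.

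On tails, nothing depends on $x_i$. On heads, what remains is the counts $a_+,a_-,a_0$ of the three values among the echoes and $Y_i$. Their likelihood is proportional to $\sum_uQ_{x_i}(u)\,a_u$, where $Q_{x_i}$ is the law of $Y_i$ on heads. The likelihood ratio of any two inputs is thus at most
$$1+\frac{|a_+-a_-|}{3\tau\min_ua_u}.$$

By Chernoff's bound, all three echo counts are within $\sqrt{6qN}$ of $N$, except with probability $6e^{-2q}\le\delta$. Then $\min_ua_u\ge N/2$ and $|a_+-a_-|\le6\sqrt{qN}$. The ratio is at most $1+\frac4\tau\sqrt{q/N}\le e^{\epsilon^c}$. ∎

### B. Calibration of Clip-Laplace

**Proof of Theorem 2.** A wide Laplace distribution is a mixture of shifts of a narrower one, a fact used for example by Koufogiannis, Han, and Pappas (2016). We need a version on an interval.

Let $\epsilon\le\epsilon'\le1$, $a=\epsilon/2$ and $b=\epsilon'/2$. Let $\rho$ be the measure on $[-1,1]$ with density $(b^2-a^2)e^{ay}$, an atom $(b+a)e^a$ at $1$, and an atom $(b-a)e^{-a}$ at $-1$. Integrating on each side of $z$ gives
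$$\int e^{-b|z-y|}\,\rho(dy)=2b\,e^{az}\qquad(z\in[-1,1]).$$

Put $S(y)=\int_{-1}^1e^{-b|z-y|}dz$, and let $\pi$ be the probability measure proportional to $S(y)\rho(dy)$. A user with budget $\epsilon'$ and input drawn from $\pi$ has report density proportional to $e^{az}$. This is exactly the report density for budget $\epsilon$ and input 1. The normalizer of $\pi$ is $2b(e^a-e^{-a})/a$, so
$$\pi(\{-1\})=\frac{b-a}{2b}\cdot\frac{1-e^{-\epsilon'}}{\epsilon'}\cdot\frac{\epsilon}{e^\epsilon-1}\ge\frac1{2e}\Big(1-\frac\epsilon{\epsilon'}\Big).$$
Hence the mean of $\pi$ is at most $1-(1-\epsilon/\epsilon')/e$.

Now pair each user $i\le n/2$ with user $n+1-i$. Give the first input 1, and give the second the negative of an independent sample from the corresponding $\pi$. An unpaired user gets 0. The expected sum $\Delta$ is at least the right side of the theorem.

Each pair emits one sample with density proportional to $e^{az}$ and one with density proportional to $e^{-az}$. Negating all inputs only swaps these two. It leaves $\mathbb EF$ unchanged and turns the expected sum into $-\Delta$. In one of the two cases the bias is at least $\Delta$ in absolute value, so $R\ge\Delta^2$. ∎

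### C. Lemmas for the Lower Bound

**Proof of Lemma 1.** Put $P_i^0=\frac12(M_i(1)+M_i(-1))$. Local privacy gives
$$|D_i|\le\tanh(\epsilon_i/2)\,P_i^0\le\tfrac{\epsilon_i}2P_i^0 .$$
Take uniform signs as inputs and condition on all the unshuffled messages. The signs remain independent, with conditional means in $[-1/2,1/2]$. Hence $R\ge3n/4$.

For $t\in[-1,1]^n$, take independent signs with means $t_i$, so that $P_i=P_i^0+t_iD_i$. The bias $b(t)=\mathbb E_tF-\sum_it_i$ is a polynomial in $t$, with
$$|b|\le\sqrt R,\qquad\partial_ib=\int\phi_i\,dD_i-1 .$$

As in Ekeland's (1974) principle, choose $t$ to minimize $b(t)+4\sqrt R\,\|t\|_\infty$. Comparison with $t=0$ gives $\|t\|_\infty\le1/2$. So $t$ is interior, and minimality gives $\|\nabla b(t)\|_1\le4\sqrt R$. At most $8\sqrt R$ users are therefore unheard.

Also $P_i\ge\frac34P_i^0$, so $|D_i|\le\epsilon_iP_i$. Finally,
$$\operatorname{Var}F\le\mathbb E\Big(F-\sum_it_i\Big)^2\le2R+2n\le5R.\qquad∎$$

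**Proof of Lemma 2.** For a single shared randomizer, Balle et al. (2019) reduce analyzers to sums. Here the functions $\phi_i$ differ, and we compare them where the message laws overlap.

For $i\ne k$, symmetry of $F$ makes $\phi_i(u)+\phi_k(u')+F_{\{i,k\}}(u,u')$ symmetric in $u,u'$. Thus
$$(\phi_i-\phi_k)(u)-(\phi_i-\phi_k)(u')=F_{\{i,k\}}(u',u)-F_{\{i,k\}}(u,u').$$
If a probability measure $\mu$ satisfies $\mu\le\alpha P_i$ and $\mu\le\alpha'P_k$, squaring and integrating gives
$$\operatorname{Var}_\mu(\phi_i-\phi_k)\le2\alpha\alpha'\|F_{\{i,k\}}\|^2. \tag{5}$$

*Inside a group.* Let group $G_a$ have $n_a$ users, and let $\psi_a$ be the average of their functions $\phi_i$. For $i\in G_a$, put $d_i=\int\psi_a\,dP_i$. Apply (5) with $\mu=P_i$, $\alpha=1$ and $\alpha'=\kappa$. Convexity of the variance gives
$$\sum_{i\in G_a}\operatorname{Var}_{P_i}(\phi_i-\psi_a)\le4\kappa V/n_a .$$
By Cauchy–Schwarz,
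$$\sum_{i\in G_a}\int|\psi_a-\phi_i-d_i|\,dP_i\le2\sqrt{\kappa V}. \tag{6}$$

*Between two groups.* Let $\nu_a=\sum_{i\in G_a}P_i$. Let $\omega_{ab}=\min(\nu_a,\nu_b)$, with total mass $m_{ab}$. Join distinct groups $a,b$ by an edge if $m_{ab}\ge\kappa K$. For an edge, put
$$\mu_{ab}=\omega_{ab}/m_{ab},\qquad e_{ab}=\int(\psi_a-\psi_b)\,d\mu_{ab}.$$
For every $i\in G_a$ we have $\mu_{ab}\le(\kappa n_a/m_{ab})P_i$. Averaging (5) over $G_a\times G_b$ gives
$$\operatorname{Var}_{\mu_{ab}}(\psi_a-\psi_b)\le2\kappa^2V/m_{ab}^2. \tag{7}$$

*Around a cycle.* Let $a_1,\dots,a_r$ be a simple cycle, with indices modulo $r$, whose smallest edge mass is $m$. We claim that
$$\Big|\sum_se_{a_sa_{s+1}}\Big|\le2\kappa K\sqrt V/m. \tag{8}$$

Choose independent uniform users $i_s\in G_{a_s}$. In a first experiment, user $i_s$ sends a sample from $\mu_{a_sa_{s+1}}$. In a second, she sends a sample from $\mu_{a_{s-1}a_s}$. All other users are unchanged. The two multisets have the same law, so $F$ has the same mean in both.

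Expand both means by the Hoeffding decomposition. The first-order terms differ by exactly $\sum_se_{a_sa_{s+1}}$.

For nonempty $S\subseteq[r]$, let $W_S$ be the sum of $\|F_A\|^2$ over the sets $A$ consisting of one user from each $G_{a_s}$, $s\in S$. Then $\sum_SW_S\le V$. By Cauchy–Schwarz and the domination of $\mu_{ab}$, the term indexed by $S$ has absolute value at most $(\kappa/m)^{|S|/2}\sqrt{W_S}$ in either experiment. Since $r\le K$ and $\kappa K/m\le1$, the higher-order terms in each experiment total at most
$$\sqrt V\,\Big(\sum_{j\ge2}\binom rj(\kappa/m)^j\Big)^{1/2}\le\kappa K\sqrt V/m .$$
This proves (8).

*Gluing.* Take a spanning forest of maximum total mass. Choose constants $h_a$ with $h_b-h_a=e_{ab}$ on its edges. Any other edge has the smallest mass on the cycle that it closes in the forest. By (8), every edge therefore satisfies
$$|e_{ab}+h_a-h_b|\le2\kappa K\sqrt V/m_{ab}.$$
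Combining this with (7),
$$\int|\psi_a+h_a-\psi_b-h_b|\,d\omega_{ab}\le4\kappa K\sqrt V. \tag{9}$$

Partition $\mathcal Z$ into measurable sets $\mathcal Z_b$ on which $\nu_b$ has the largest density among the groups. Put $\phi=\psi_b+h_b$ on $\mathcal Z_b$, and $c_i=h_a+d_i$ for $i\in G_a$. On $\mathcal Z_b$ we have $\nu_a=\omega_{ab}$. Consider
$$\int_{\mathcal Z_b}\min\big(|\phi-\psi_a-h_a|,\,B\big)\,d\nu_a .$$
It is zero if $a=b$. It is at most $4\kappa K\sqrt V$ if $ab$ is an edge, by (9). Otherwise it is at most $\kappa KB$. Summing over $a,b$ and adding (6) for every group gives at most $\kappa K^3(B+6\sqrt V)$. Finally, $\kappa K^3\le n^{1/5}$. ∎

**Proof of Lemma 3.** We use a product statistic, in the spirit of the generating-function argument of Ghazi et al. (2020a).

Let $\mathbb Q_\pm$ be the law of the multiset when $x_i=\pm1$ and the other inputs are random. The positive part of $\mathbb Q_+-e^{\epsilon^c}\mathbb Q_-$ has mass at most $\delta$ and is dominated by $\mathbb Q_+$. By Cauchy–Schwarz, every statistic $W\ge0$ satisfies
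$$\mathbb E_+W\le e^{\epsilon^c}\mathbb E_-W+\sqrt{\delta\,\mathbb E_+W^2}.$$

Take $1/\lambda=B+\sqrt{3\mathcal E(f)/q}$ and
$$W=\frac{\prod_k\big(1+\lambda f(Y_k)\big)}{\prod_{k\ne i}\big(1+\lambda\int f\,dP_k\big)} .$$
Independence gives
$$\mathbb E_\pm W=1+\lambda\int f\,dM_i(\pm1)\le2,\qquad\mathbb E_+W^2\le4e^{\lambda^2\mathcal E(f)}\le4\delta^{-1/3}.$$
Using (1), we obtain
$$2\lambda\int f\,dD_i\le2(e^{\epsilon^c}-1)+2\delta^{1/3}\le6\epsilon^c .$$
Dividing by $2\lambda$ proves the lemma. ∎

### D. Budget Profiles

By Theorem 3, it suffices to estimate $\Phi$.

**Proof of Corollary 1.** (i) Take the set $Z$ that attains $\Phi_{\rm loc}\le n^2$. Every retained user has $1\le T_i\le n$. Cut this range into intervals of ratio $\sqrt{\ln n}$ and use one block per interval. There are $O(\log n/\log\log n)$ blocks, and user $i$ pays at most $\sqrt{\ln n}\,T_i^2$.

(ii) Clearly $\sum_iT_i^2\le2n$. Blocks of $\lceil\frac12\log_2s\rceil$ consecutive budget values give
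$$\Phi=O\big(\sigma^2L/\log s+n\sqrt s\big)=O(ns/\log s).$$

For the lower bound, consider a plan of cost at most $sn$. Then $|Z|\le L\sqrt n$, so at least $n4^{-j}/(2L)$ users with budget $2^{-j}$ are retained. Let $t_j$ be the smallest $T_A$ among the blocks that contain such users. These users pay at least $\frac n{2L}\cdot t_j2^{-j}$ in total.

Hence $2^j\le t_j\le4s\,2^j$ for at least $L/2$ indices $j$. One block accounts for at most $\log_2s+3$ of them. The opening costs are therefore at least $sn/(2\log_2s+6)$. ∎

**Proof of Corollary 2.** Give user $i$ the *depth* $L-\lceil\log_2T_i\rceil$. Each depth $d<L$ holds $\Theta(n2^{d-L})$ users, whose values $T_i$ sum to $\Theta(n)$. Depth $L$ holds one user. In particular, $\Phi_{\rm loc}=O(n2^L)$.

A block made of the depths in $[d,d+2^d)$ costs $O(\sigma^2)$. Starting from 0, the map $d\mapsto d+2^d$ passes $L$ in $O(\log^*n)$ steps. This proves the upper bound.

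For the lower bound, consider a plan of cost $m\sigma^2$. We may assume $m\le L$. Then $|Z|\le\sqrt L\,n^{5/8}$, so every depth $d<L$ retains at least half of its users.

Give each block the least depth of its members. There are at most $m$ block depths, and 0 is one of them. Add $L$ to this set, and let $d<d'$ be consecutive elements. Every retained user with depth in $[d,d')$ lies in a block with $T_A>2^{L-d-1}$. These users pay $\Omega((d'-d)2^{-d}\sigma^2)$ in total, so
$$d'\le d+Cm2^d$$
for an absolute constant $C\ge3$.

Each step thus raises $u=\max(d,Cm)$ to at most $2^{2^u}$, and $L$ is reached in at most $m$ steps. Hence $\log^*L\le2m+\log^*(Cm)$, which gives $m=\Omega(\log^*n)$. ∎
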